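# The Riemannian Convex Interpolation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bundle is a finite list of points, function values and subgradients. In Euclidean space, it comes from a convex function as soon as each pair of its elements does. We show that no statement of this kind holds in the presence of curvature. Near every point with nonzero curvature tensor, and for every $k$, there is a bundle that no geodesically convex function interpolates, although any $k$ of its elements are interpolated by a smooth one. The same construction shows that, in dimension at least three, the Carathéodory number of geodesic convexity is finite only in constant curvature. We then determine the worst-case error of $k$-point conditions. On Hadamard manifolds of any dimension with curvature at least $-\kappa$, it is $O(\kappa L\delta^3/\sqrt{\log k})$ for bundles of diameter $\delta$ with subgradients of norm at most $L$. For $\delta\le1$, this order is attained on positive definite matrices. On these manifolds, the dimension-free approximate Carathéodory theorem requires $\exp(\Theta(\varepsilon^{-2}))$ points for accuracy $\varepsilon$, compared with $\Theta(\varepsilon^{-2})$ in Euclidean space.

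## 1 Introduction

A first-order method knows its objective only through a *bundle* $(p_j,f_j,X_j)_{j\in J}$ of points, values and subgradients. Bundle methods turn this information into a model of the objective. Lower complexity bounds and worst-case analyses rest on deciding which bundles can occur.

We consider the problem

$$\text{find a geodesically convex } f \text{ with } f(p_j)=f_j \text{ and } X_j\in\partial f(p_j)\text{ for all } j\in J \tag{1.1}$$

on a Riemannian manifold $\mathcal M$. The precise setting is given in Section 2.

In the Euclidean case, (1.1) is solvable if and only if all linearization errors $f_j-f_i-\langle X_i,p_j-p_i\rangle$ are nonnegative, and the cutting-plane model is then a solution. Each of these conditions involves two elements of the bundle. They and their smooth counterparts [22] make performance estimation [14] exact.

On manifolds, bundle methods were developed by Hoseini Monjezi, Nobakhtian and Pouryayevali [16], by Bergmann, Herzog and Jasa [5], and by Díaz, Grimmer and McPherson [13]. In the convex bundle method of [5], each linearization error is supplemented by a curvature remainder, which again depends on two points. This gives an inner approximation of the $\varepsilon$-subdifferential. The authors list the elimination of unnecessary subgradients as a direction for further research. Both matters lead to the question of how much of the information in a bundle is visible in a few elements at a time.

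The closest earlier result is due to Criscitiello and Boumal [12, Section 8, Proposition 16]. They initiated the study of (1.1) and showed that nonnegative linearization errors do not suffice, even for three points in hyperbolic space. This leaves open whether conditions on three points, on $\dim\mathcal M+2$ points, or on any other fixed number of points would suffice. The recent tight oracle lower bounds [11, 23] avoid the issue by constructing their interpolants directly.

The analogous question for sets is whether Carathéodory's theorem holds for geodesic convex hulls. It is recorded as open on Hadamard manifolds in [4] and is also discussed in [6]. Lytchak and Petrunin [18] proved that, for generic metrics, finitely many rounds of joining points by geodesics do not in general produce the hull. That result concerns the number of rounds and not the number of points needed. A dimension-free approximate Carathéodory theorem in the spirit of Maurey [20] is available for barycentric hulls, which agree with geodesic hulls in the model spaces [9, Theorems 5.26 and 5.27].

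### Contributions

We show that interpolation conditions of bounded size exist only in flat space. No restriction is placed on the form of the conditions. The reason is that, at small scales, the convex envelope of a suitable bundle is governed by a heat equation, whose solution at an interior point cannot be controlled by finitely many boundary values.

We then measure the error that remains when all conditions on $k$ points are satisfied. Uniformly over dimensions, its worst case is of order

$$\frac{\kappa L\delta^3}{\sqrt{\log k}} .$$

The upper bound holds for all diameters, and the lower bound holds whenever $\kappa\delta^2\le 1/2$. Hence, up to constants, improving on the error of the pairwise conditions by a factor $t$ requires conditions on $\exp(t^2)$ points.

In summary, we

- record an exact but infinite family of interpolation conditions in Proposition 3.3;
- prove that conditions of bounded size characterize flatness in Theorem 4.3;
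- show that no bounded number of subgradients retains the exact lower model of a bundle in Corollary 4.5;
- prove that, in dimension at least three, a finite Carathéodory number characterizes constant curvature in Theorem 4.6;
- establish dimension-free upper bounds for both problems in Theorem 5.5, and matching lower bounds in Theorem 6.4.

### Organization

Section 2 fixes the notation, and Section 3 presents the exact conditions. Section 4 contains the two characterization theorems. Section 5 proves the upper bounds, and Section 6 shows that they are sharp. Section 7 concludes the paper. The comparison estimates are derived in Appendix A.

## 2 Preliminaries

Let $\mathcal M$ be a complete, smooth, finite-dimensional Riemannian manifold with distance $d$. Parallel transport from $q$ to $p$ along the minimal geodesic is written $\mathrm P_{p\leftarrow q}$. The curvature tensor $R$ is normalized so that $\langle R(u,v)v,u\rangle$ is the sectional curvature for orthonormal $u,v$. The value of a quadratic form or symmetric matrix $Q$ at a vector $v$ is written $Q[v]$.

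A set is *strongly convex* if any two of its points $p,q$ are joined by a unique minimal geodesic, and this geodesic stays in the set. We parametrize it by $t\in[0,1]$, denote its point at time $t$ by $p\#_tq$, and abbreviate $\#_{1/2}$ to $\#$.

**Assumption 2.1** (standing assumption). The set $\mathcal U\subseteq\mathcal M$ is nonempty, open and strongly convex. For every $q\in\mathcal U$, the function $d^2(\cdot,q)$ is smooth on $\mathcal U$ with positive definite Hessian.

This holds for all sufficiently small balls in any manifold. It also holds for $\mathcal U=\mathcal M$ if $\mathcal M$ is a Hadamard manifold.

A function $f\colon\mathcal U\to\mathbb R\cup\{+\infty\}$ is *convex* if $f(p\#_tq)\le(1-t)f(p)+tf(q)$ for all $p,q\in\mathcal U$ and $t\in(0,1)$. If $f(p)$ is finite, then $\partial_\varepsilon f(p)$ consists of all $X\in T_p\mathcal M$ with

$$f(q)\ge f(p)+\langle X,\log_pq\rangle-\varepsilon\quad\text{for all }q\in\mathcal U,$$

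and $\partial f=\partial_0f$. The hull $\operatorname{conv}S$ is the smallest strongly convex set containing $S\subseteq\mathcal U$. The *Carathéodory number* of $\mathcal U$ is the least $k\le\infty$ such that, for all $S$, every point of $\operatorname{conv}S$ lies in the hull of at most $k$ points of $S$.

On a Hadamard manifold, $d$ is jointly convex and $\log_p$ is $1$-Lipschitz; see [3] for background. The letters $C,c$ denote positive absolute constants, which may change from line to line.

## 3 Exact Interpolation Conditions

A *bundle* is a finite family $\mathcal B=(p_j,f_j,X_j)_{j\in J}$ with $p_j\in\mathcal U$, $f_j\in\mathbb R$ and $X_j\in T_{p_j}\mathcal M$. As in [5, Section 3], its cuts and its model are

$$\ell_j(q)=f_j+\langle X_j,\log_{p_j}q\rangle,\qquad \varphi=\max_{j\in J}\ell_j .$$

**Definition 3.1.** A bundle is *interpolable* if (1.1) has a solution on $\mathcal U$. It is *$k$-consistent* if every sub-bundle with at most $k$ elements is interpolable. Its *defect* $\operatorname{def}\mathcal B$ is the infimum of all $\varepsilon\ge0$ for which some convex $f$ satisfies

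$$f\ge\varphi-\varepsilon\quad\text{and}\quad f(p_j)\le f_j\ \text{ for all } j\in J. \tag{3.1}$$

A $k$-consistent bundle satisfies every necessary condition that involves at most $k$ elements.

The defect measures the interpolation error up to a factor of three. Indeed, (3.1) implies $|f(p_j)-f_j|\le\varepsilon$ and $X_j\in\partial_\varepsilon f(p_j)$. Conversely, these two properties imply that $f-\varepsilon$ satisfies (3.1) with $3\varepsilon$.

**Definition 3.2.** A *geodesic tree* $T$ over $(p_j)_{j\in J}$ has a point $x(T)\in\mathcal U$ and a probability vector $\lambda(T)\in\mathbb R^J$, and is defined recursively.

- Each $j\in J$ is a tree of depth zero, called a *leaf*. Its point is $p_j$, and its probability vector is the $j$-th unit vector.
- If $T_0,T_1$ are trees and $0<t<1$, then $T=T_0\#_tT_1$ is a tree with
$$x(T)=x(T_0)\#_tx(T_1),\qquad\lambda(T)=(1-t)\lambda(T_0)+t\lambda(T_1).$$
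Its depth exceeds the larger of the two depths by one.

The points $x(T)$ make up $\operatorname{conv}\{p_j\}$. By induction, every convex $f$ satisfies Jensen's inequality

$$f(x(T))\le\sum_j\lambda_j(T)f(p_j). \tag{3.2}$$

The next statement is an elementary discrete form of the duality between convex functions and martingales on manifolds; compare [15, 17].

**Proposition 3.3.** *For every bundle,*

$$\operatorname{def}\mathcal B=\sup_{i,T}\Big[\ell_i(x(T))-\sum_j\lambda_j(T)f_j\Big], \tag{3.3}$$

*and a finite defect is attained in (3.1). In particular, $\mathcal B$ is interpolable if and only if $\operatorname{def}\mathcal B=0$. If $\mathcal U$ is a Hadamard manifold and $\|X_j\|\le L$ for all $j$, then the defect is attained by an $L$-Lipschitz function.*

*Proof.* Let $\varepsilon_*\ge0$ be the supremum. By (3.2), any $\varepsilon$ admissible in (3.1) is at least $\varepsilon_*$. Conversely, the function

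$$\bar f(q)=\inf\Big\{\sum_j\lambda_j(T)f_j : x(T)=q\Big\}$$

is convex, because two trees can be joined, and it satisfies (3.1) with $\varepsilon_*$.

On a Hadamard manifold, $f(q)=\inf_y\{\bar f(y)+L\,d(q,y)\}$ is $L$-Lipschitz and at most $\bar f$. It is convex by the joint convexity of $d$. It is at least $\varphi-\varepsilon_*$, because $\varphi$ is $L$-Lipschitz. ∎

In terms of linearization errors, the exact conditions read

$$\sum_j\lambda_j(T)\,\big(f_j-\ell_i(p_j)\big)\ \ge\ \Big\langle X_i,\ \log_{p_i}x(T)-\sum_j\lambda_j(T)\log_{p_i}p_j\Big\rangle$$

for all $i$ and $T$. In flat space the right-hand side vanishes, so it suffices to test leaves. The remainder of the paper asks how many different leaves are needed otherwise.

## 4 Conditions of Bounded Size

We first bring the curvature along a plane into a normal form.

**Lemma 4.1.** *Suppose that $R$ does not vanish at $p$. Then there are a plane $E\subseteq T_p\mathcal M$, orthonormal coordinates on $E$, and a vector $X\in T_p\mathcal M$ such that*

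$$\langle R(z,v)v,X\rangle=yv_1^2-xv_1v_2\qquad\text{for all } z=(x,y),\ v=(v_1,v_2)\in E. \tag{4.1}$$

*If the sectional curvatures at $p$ are not all equal, one can take $X\perp E$.*

*Proof.* For any plane with orthonormal basis $e_1,e_2$, we have $R(z,v)v=(yv_1-xv_2)R(e_2,e_1)v$. Choose $E$ and $X$ so that the linear form $v\mapsto\langle R(e_2,e_1)v,X\rangle$ is nonzero on $E$. After rotating the basis and scaling $X$, this form equals $v_1$.

The choice $X\perp E$ is possible unless $R(u,v)v\in\operatorname{span}(u,v)$ for all $u,v$. In that case every $u\perp v$ is an eigenvector of $R(\cdot,v)v$, so all planes containing $v$ have the same curvature. Any two planes both meet a suitable third plane nontrivially. Hence all sectional curvatures at $p$ agree. ∎

Fix such $p\in\mathcal U$, $E$ and $X$, and set

$$A(z)[v]=\tfrac23\langle R(z,v)v,X\rangle\qquad\text{for } z,v\in T_p\mathcal M.$$

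In normal coordinates at $p$, the Christoffel symbols satisfy

$$\Gamma_z(v,v)=\tfrac23R(z,v)v+O(\|z\|^2\|v\|^2).$$

We use two consequences as $s\to0$.

First, let $W$ be smooth on $T_p\mathcal M$, and define $h$ near $p$ by

$$h(\exp_p(sz))=s\langle X,z\rangle+s^3W(z). \tag{4.2}$$

In normal coordinates, and uniformly for $\|z\|\le3$,

$$\operatorname{Hess}h=s\big(D^2W(z)-A(z)\big)+O(s^2). \tag{4.3}$$

Second, suppose that $\log_pq_i=sz_i+s^3b_i+O(s^4)$ for $i=0,1$. Let $z_t,b_t$ be the linear interpolations and let $v=z_1-z_0$. The coordinate curve $\zeta(t)=\log_p(q_0\#_tq_1)$ satisfies

$$\ddot\zeta=-\Gamma_\zeta(\dot\zeta,\dot\zeta)=-\tfrac23s^3R(z_t,v)v+O(s^4).$$

Since $R(z_t,v)v$ does not depend on $t$, we obtain

$$\log_p(q_0\#_tq_1)=sz_t+s^3\Big(b_t+\tfrac13t(1-t)R(z_t,v)v\Big)+O(s^4). \tag{4.4}$$

The construction is based on the polynomial

$$u(x,y)=\frac{x^4}{12}+\frac{x^2y}{3}+\frac{y^2}{2}$$

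on $E$. By (4.1),

$$\big(D^2u(z)-A(z)\big)[v]=(xv_1+v_2)^2\qquad\text{for } z,v\in E. \tag{4.5}$$

The smallest eigenvalue of this form is zero, as in the differential equation for convex envelopes [19]. Its kernel is spanned by $(1,-x)$. The linearized equation is therefore $\mathcal L\phi=0$, where

$$\mathcal L\phi=D^2\phi[(1,-x)].$$

In the coordinates $x$ and $\theta=y+x^2/2$, one finds $\mathcal L=\partial_x^2+\partial_\theta$, the backward heat operator. The next lemma uses solutions of this equation in its first part and the associated random walk in its second.

**Lemma 4.2.** *For every $k\ge1$ there are $\tau>0$, distinct unit vectors $z_1,\dots,z_N\in E$, and a tree $T$ on the indices $1,\dots,N$ with $\sum_j\lambda_j(T)z_j=0$, such that the following hold.*

1. *For every $S\subseteq\{1,\dots,N\}$ with $|S|\le k$, there is a smooth function $W_S$ on $T_p\mathcal M$ such that $D^2W_S(z)-A(z)$ is positive definite for $\|z\|\le3$, and*
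$$W_S(0)=\tau,\qquad DW_S(0)=0,\qquad W_S(z_j)<u(z_j)\ \text{ for } j\in S.$$

2. *If $p_j=\exp_p(sz_j+s^3b_j)$ for fixed $b_j\in T_p\mathcal M$, then $\log_px(T)=s^3b+O(s^4)$, where*
$$\langle X,b\rangle\ge\sum_j\lambda_j(T)\big(\langle X,b_j\rangle+u(z_j)\big)-\frac\tau2 .$$

*Proof.* *Item 1.* We find a value of $\tau$ that works for any $k$ points on the unit circle of $E$. The functions

$$\phi_\alpha=\exp(\alpha x-\alpha^2\theta),\qquad\alpha\in\mathbb R,$$

satisfy $\mathcal L\phi_\alpha=0$. Take at most $k$ distinct points on the circle. Their coordinates $(x_j,\theta_j)$ are distinct and nonzero. The value and the two partial derivatives of $\phi_\alpha$ at the origin, and its values at the chosen points, are

$$1,\quad\alpha,\quad-\alpha^2,\quad\exp(\alpha x_j-\alpha^2\theta_j).$$

These functions of $\alpha$ are linearly independent, because they have pairwise different orders of growth as $\alpha\to+\infty$. Some linear combination of the $\phi_\alpha$ therefore has value $1$ and gradient $0$ at the origin, and value $-2$ at the chosen points. Adding $x^2$ gives a function $\phi$ that is negative at the chosen points and satisfies

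$$\mathcal L\phi=2,\qquad\phi(0)=1,\qquad D\phi(0)=0 .$$

Negativity is an open condition, and the space of $k$-tuples on the circle is compact. Hence finitely many such functions $\phi$ serve all $k$-tuples.

We now use a standard consequence of compactness. Let $Q_0\succeq0$ and $Q_1$ be quadratic forms depending continuously on a parameter in a compact set, and let $Q_1$ be positive definite on $\ker Q_0$. Then $Q_0+\tau Q_1\succ0$ for all small $\tau>0$.

By (4.5), we can thus fix $\tau>0$ such that $D^2(u+\tau\phi)-A$ is positive definite on $E$, over the disc of radius $3$, for each of the finitely many $\phi$. Write $z=z'+z''$ with $z'\in E$ and $z''\perp E$, and set

$$W(z)=(u+\tau\phi)(z')+\tfrac12A(z'')[z']+\Lambda\|z''\|^2 .$$

On $E$, the form $D^2W(z)-A(z)$ equals $D^2(u+\tau\phi)(z')-A(z')$. By the same compactness fact, it is positive definite on all of $T_p\mathcal M$, for $\|z\|\le3$, once $\Lambda$ is large. The other properties follow from those of $\phi$.

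*Item 2.* Let $\eta=\sqrt{3\tau}$, and run the following walk from $0\in E$. At a point $z=(x,y)$ of the open unit disc, put $v=(1,-x)$. Let $r_\pm$ be the largest numbers in $(0,\eta]$ such that $z\pm r_\pm v$ lies in the closed disc. Move to $z+rv$, where $r\in\{r_+,-r_-\}$ has mean zero. Stop on the unit circle.

Each step increases $\theta$ by exactly $r^2/2$, and $\theta\le1$ on the disc. Hence $\sum r^2\le2$ along every path. All steps but the last have $|r|=\eta$, so the walk is described by a finite tree $T$. Let $z_1,\dots,z_N$ be its distinct endpoints. Their mean is zero.

Applying (4.4) from the leaves upwards assigns an expansion $sz+s^3b+O(s^4)$ to every node. Since $\mathbb E r^2=r_+r_-$, the coefficient $b$ of a node and the coefficient $b'$ of its random child satisfy

$$\langle X,b\rangle=\mathbb E\langle X,b'\rangle+\tfrac12A(z)[v]\,\mathbb Er^2 .$$

By (4.5), the second derivative of $r\mapsto u(z+rv)$ is $A(z)[v]+r^2$. Therefore

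$$\mathbb Eu(z+rv)=u(z)+\tfrac12A(z)[v]\,\mathbb Er^2+\tfrac1{12}\mathbb Er^4 .$$

Thus $\langle X,b\rangle+u(z)$ increases in expectation by $\mathbb Er^4/12$ in each step. The total expected increase is at most $\eta^2/6=\tau/2$. Since $u(0)=0$, the claim follows. ∎

We write $h_S$ for the function (4.2) with $W=W_S$. By (4.3), for all small $s$, each $h_S$ has positive definite Hessian on the closed ball $\bar B(p,3s)$. We can now prove the first main result.

**Theorem 4.3.** *The following statements are equivalent.*

1. *The curvature vanishes on $\mathcal U$.*
2. *Every $2$-consistent bundle in $\mathcal U$ is interpolable.*
3. *For some $k$, every $k$-consistent bundle in $\mathcal U$ is interpolable.*

*More precisely, suppose that $R$ does not vanish at $p\in\mathcal U$, and let $k\ge2$. Then every neighborhood of $p$ contains a non-interpolable bundle, any $k$ elements of which are interpolated by a smooth function with positive definite Hessian on $\mathcal U$.*

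*Proof.* If the curvature vanishes, then $\log_p$ maps $\mathcal U$ isometrically onto a convex subset of Euclidean space. There, $\varphi$ interpolates every $2$-consistent bundle. Since statement 2 implies statement 3, it remains to prove the final assertion.

With the objects of Lemma 4.2, set $(p_0,f_0,X_0)=(p,s^3\tau,X)$ and

$$p_j=\exp_p(sz_j),\qquad f_j=s\langle X,z_j\rangle+s^3u(z_j),\qquad j=1,\dots,N.$$

Item 2 of the lemma gives

$$\ell_0(x(T))-\sum_j\lambda_j(T)f_j\ge\tfrac12\tau s^3+O(s^4).$$

Fix $s$ small enough that this is positive and the $h_S$ have positive definite Hessians. By Proposition 3.3, the bundle is not interpolable for any choice of $X_1,\dots,X_N$.

To choose these vectors, let $\psi_q=\sqrt{1+d^2(\cdot,q)}$. This function is smooth with positive definite Hessian on $\mathcal U$. Indeed, by Assumption 2.1, the Hessian of $d(\cdot,q)$ is positive definite orthogonally to the radial direction. Put $q_j=\exp_p(-sz_j)$ and

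$$h_j=f_j+\Lambda\big(\psi_{q_j}-\sqrt{1+4s^2}\big),\qquad h_\infty=\Lambda\big(\psi_p-\sqrt{1+4s^2}\big).$$

We have $d(p_j,q_j)=2s$, whereas $d(p_i,q_j)<2s$ for all $i\ne j$, including $i=0$. Hence, for large $\Lambda$:

- $h_j(p_j)=f_j$, and $h_j(p_i)<f_i$ for $i\ne j$;
- $h_\infty(p_i)<f_i$ for all $i$;
- $h_\infty>h_S$ near $\partial B(p,3s)$ for all $S$.

Set $X_j=\operatorname{grad}h_j(p_j)$ for $j\ge1$. Given $|S|\le k$, let $f$ be the maximum of $h_S$, $h_\infty$ and the $h_j$ with $j\in S$, where $h_S$ is omitted outside $B(p,3s)$. This function is locally convex and hence convex. At $p_0$, the maximum is attained only by $h_S$, which has value $f_0$ and gradient $X$. At $p_j$ with $j\in S$, it is attained only by $h_j$. So $f$ interpolates the elements indexed by $S\cup\{0\}$.

Finally, replace the maximum by its convolution with a product of smooth, even probability densities of small support. This regularized maximum is smooth and convex, and its gradient is a probability vector. It ignores arguments that are sufficiently far below the largest one. The resulting function is smooth, has positive definite Hessian, and agrees with $f$ near the interpolated points. ∎

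**Remark 4.4.** On a Hadamard manifold with curvature bounded below, these interpolants have globally bounded gradients and Hessians. Multiplying the data by a small constant makes both bounds as small as desired. So, unless the manifold is flat, there are also no interpolation conditions of bounded size for convex functions with a prescribed positive Lipschitz constant, smoothness constant, or both.

We next turn to the elimination of subgradients. The best lower model that an interpolable bundle provides is

$$\underline f_{\mathcal B}(q)=\inf\{f(q): f\text{ interpolates }\mathcal B\}.$$

In flat space it equals $\varphi$, so its value at each point is determined by a single element.

**Corollary 4.5.** *Suppose that $\mathcal U$ is not flat. For every $k\ge1$ there are an interpolable bundle $\mathcal B$ and a point $q$ such that $\underline f_{\mathcal B'}(q)<\underline f_{\mathcal B}(q)$ for every sub-bundle $\mathcal B'$ with at most $k$ elements.*

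*Proof.* Let $\mathcal B^*$ be a minimal non-interpolable sub-bundle of a $(k+1)$-consistent, non-interpolable bundle. By Proposition 3.3, the bracket in (3.3) is positive for some index $i$ and some tree $T$ over $\mathcal B^*$. Remove an element $j\ne i$ to obtain an interpolable bundle $\mathcal B$, and put $q=p_j$. Every interpolant $f$ of $\mathcal B$ satisfies

$$\ell_i(x(T))\le\sum_{l\ne j}\lambda_l(T)f_l+\lambda_j(T)f(q).$$

Hence $\lambda_j(T)>0$ and $\underline f_{\mathcal B}(q)>f_j$. On the other hand, $\mathcal B'$ together with element $j$ is interpolable, so $\underline f_{\mathcal B'}(q)\le f_j$. ∎

When $X\perp E$, the function values can be encoded in the positions of the points. This gives the corresponding result for hulls.

**Theorem 4.6.** *Let $n=\dim\mathcal M\ge3$. The Carathéodory number of $\mathcal U$ is $n+1$ if the sectional curvature is constant on $\mathcal U$, and it is infinite otherwise.*

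*Proof.* In constant curvature, normal coordinates identify $\mathcal U$ with a subset of the model space. In the spherical case this subset lies in an open hemisphere, by Assumption 2.1. Central projection turns geodesics into line segments, and the Euclidean theorem applies.

Otherwise, Schur's lemma provides $p\in\mathcal U$ at which the sectional curvatures are not all equal. Take $X\perp E$ in Lemma 4.1. Given $k$, apply Lemma 4.2 with $b_j=-u(z_j)X/\|X\|^2$. For $|S|\le k$, $j\in S$ and small $s$,

$$h_S(p_j)=s^3\big(W_S(z_j)-u(z_j)\big)+O(s^5)<0,\qquad h_S(x(T))\ge\tfrac12\tau s^3+O(s^4)>0 .$$

The closed convex set $\bar B(p,2s)\cap\{h_S\le0\}$ thus contains $p_j$ for all $j\in S$, but not $x(T)$. So $x(T)$ lies in $\operatorname{conv}\{p_1,\dots,p_N\}$, but not even in the closed hull of any $k$ of these points. ∎

## 5 Dimension-Free Error Bounds

In this section, $\mathcal U=\mathcal M$ is a Hadamard manifold with sectional curvature in $[-\kappa,0]$. The points $p_j$ have pairwise distances at most $\delta>0$. By convexity of $d$, the same bound holds on their hull. Hessian comparison and $t\coth t\le1+t^2/3$ give

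$$\mathrm{id}\preceq\operatorname{Hess}\tfrac12d^2(\cdot,q)\preceq\big(1+\tfrac\kappa3d^2(\cdot,q)\big)\,\mathrm{id}. \tag{5.1}$$

We need three comparison estimates, which are proved in Appendix A. The first is the estimate behind the curvature remainder in [5, Appendix A], where it is adapted from [1].

**Lemma 5.1.** *Let $x,y,q\in\mathcal M$ and $\rho=\max\{d(x,q),d(y,q)\}$. Then*

1. $\|\log_xq-\log_xy-\mathrm P_{x\leftarrow y}\log_yq\|\le\frac\kappa3\rho^2d(x,y)$;
2. *with $w=\frac12(\log_qx+\log_qy)$, we have $d(q,x\#y)\le\|w\|$ and $\|\log_q(x\#y)-w\|\le\frac\kappa3\rho^3$;*
3. $\|\log_qy-\log_qx-\mathrm P_{q\leftarrow x}\log_xy\|\le C\kappa\rho^2d(x,y)$.

Our aim is to replace an arbitrary tree by a random tree with few leaves. Maurey's method [20] would sample the leaves independently, which loses the curvature effects accumulated inside the tree. We instead cut the tree into short steps and sample twice at every step.

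**Lemma 5.2.** *Let $T$ be a tree, $x=x(T)$, and $h>0$. There are trees $T_1,\dots,T_n$ and a tree $T^\circ$ over their points with the following properties.*

- *Substituting the $T_a$ for the leaves of $T^\circ$ gives a tree with point $x(T)$ and probability vector $\lambda(T)$.*
- *For each $a$, we have $d(x,x(T_a))\le h$, with equality unless $T_a$ is a leaf.*

*Let $T'$ equal $T_a$ with probability $\lambda_a(T^\circ)$, and put $x'=x(T')$. Then*

$$\mathbb E\lambda(T')=\lambda(T),\qquad\|\mathbb E\log_xx'\|\le\kappa h^3. \tag{5.2}$$

*If $\kappa h^2\le3$, then for every $q\in\mathcal M$,*

$$\mathbb Ed^2(x',q)\ge d^2(x,q)+\tfrac12\mathbb Ed^2(x,x'). \tag{5.3}$$

*Proof.* Fix the ball $\bar B=\bar B(x,h)$. We construct the decomposition for every tree $V$ with $x(V)\in\bar B$, by induction on the depth. Nothing is needed if $V$ is a leaf or $x(V)\in\partial\bar B$.

Otherwise, write $V=V_0\#_tV_1$, and put $V_r=V_0\#_rV_1$ for $0<r<1$. The parameters $r\in[0,1]$ with $x(V_r)\in\bar B$ form an interval $[a,b]$ with $a<t<b$. Replace $V$ by the join of $V_a$ and $V_b$ that has the same point and probability vector. If $a>0$, then $x(V_a)\in\partial\bar B$. If $a=0$, apply the induction hypothesis to $V_0$. Treat $b$ in the same way. This gives the decomposition and the identity in (5.2).

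Let $\vartheta=(1+\kappa h^2/3)^{-1}$. By (5.1), the function $d^2(\cdot,q)-\vartheta d^2(\cdot,x)$ is convex on $\bar B$. Jensen's inequality for $T^\circ$ yields

$$\mathbb Ed^2(x',q)\ge d^2(x,q)+\vartheta\,\mathbb Ed^2(x,x'),$$

which implies (5.3). Now take $q=\exp_x(hv)$ with $\|v\|=1$. Taylor's formula and (5.1) give

$$d^2(x',q)\le d^2(x,q)-2h\langle v,\log_xx'\rangle+\big(1+\tfrac43\kappa h^2\big)d^2(x,x').$$

Combining the two inequalities gives $2h\langle v,\mathbb E\log_xx'\rangle\le\frac53\kappa h^4$, which proves (5.2). ∎

We call the passage from $T$ to $T'$ a *step of radius $h$*. A leaf is unchanged by a step. We first treat small diameters.

**Lemma 5.3.** *There is an absolute constant $c_0\in(0,1/8)$ such that the following holds whenever $\kappa\delta^2\le c_0$. For every tree $T$ and integer $m\ge0$, there is a random tree $\widehat T$ of depth at most $m$ with $\mathbb E\lambda(\widehat T)=\lambda(T)$, such that $Z=\log_{x(T)}x(\widehat T)$ satisfies*

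$$\mathbb E\|Z\|\le\frac{C\delta}{\sqrt{m+1}},\qquad\|\mathbb EZ\|\le\frac{C\kappa\delta^3}{\sqrt{m+1}}.$$

*Proof.* Put $h_m=8\delta/\sqrt{m+8}$, so that $h_m^2\le8\delta^2$. Define $\widehat T$ recursively. If $T$ is a leaf, let $\widehat T=T$. Otherwise, take a step $T'$ of radius $h_m$.

- If $m=0$, then $T'$ is a leaf because $h_0>\delta$. Let $\widehat T=T'$.
- If $m\ge1$, form $\widehat{T'}$ with parameter $m-1$. Let $\widehat T$ be the join, with weight $1/2$, of two independent copies of $\widehat{T'}$. Each copy uses its own step $T'$.

The depth bound and the identity $\mathbb E\lambda(\widehat T)=\lambda(T)$ follow by induction.

To control the error, fix a data point $q$ and set

$$\omega(T)=5\delta^2-d^2(x(T),q)\in[4\delta^2,5\delta^2].$$

Let $\Psi_m(T)=0$ if $T$ is a leaf, and $\Psi_m(T)=h_m\omega(T)$ otherwise. Suppose that $T$ is not a leaf and $m\ge1$. Write $h=h_m$, and let $\pi$ be the probability that $T'$ is not a leaf. By (5.3),

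$$\mathbb E\big[\omega(T')\mathbf 1_{T'\text{ not a leaf}}\big]\le\omega(T)-\tfrac12h^2\pi-4\delta^2(1-\pi)\le\omega(T)-\tfrac12h^2 .$$

Since $h_{m-1}\le h+h^3/(64\delta^2)$, it follows that

$$\mathbb E\Psi_{m-1}(T')\le\Psi_m(T)-\tfrac14h^3. \tag{5.4}$$

Set $C_1=4(1+44^3)$ and $c_0=1/(5C_1)$. We prove by induction on $m$ that

$$\|Z\|_{L^4}\le40h_m,\qquad\|\mathbb EZ\|\le C_1\kappa\Psi_m(T). \tag{5.5}$$

This implies the lemma. It is trivial for leaves. For $m=0$, it follows from $\|Z\|\le\delta$, (5.2), and $h_0^3\le2\Psi_0(T)$.

Let $m\ge1$, $x=x(T)$ and $x'=x(T')$, and define

$$Z'=\log_{x'}x(\widehat{T'}),\qquad Y=\log_xx(\widehat{T'}),\qquad\rho=h+\|Z'\|.$$

Then $\|Y\|\le\rho$. Since $h_{m-1}\le\sqrt{9/8}\,h$, the induction hypothesis gives $\|\rho\|_{L^4}\le44h$. By item 1 of Lemma 5.1,

$$\|Y-\log_xx'-\mathrm P_{x\leftarrow x'}Z'\|\le\tfrac\kappa3\rho^3 .$$

Conditioning on $T'$, and using (5.2) and the induction hypothesis, we get

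$$\|\mathbb EY\|\le\kappa h^3+C_1\kappa\,\mathbb E\Psi_{m-1}(T')+\tfrac\kappa3(44h)^3 .$$

Let $\widetilde Y$ be the independent copy of $Y$ used in $\widehat T$. Item 2 of Lemma 5.1 gives

$$\|Z\|\le\tfrac12\|Y+\widetilde Y\|,\qquad\|\mathbb EZ-\mathbb EY\|\le\tfrac{2\kappa}3(44h)^3 .$$

By (5.4) and the choice of $C_1$, both $\|\mathbb EY\|$ and $\|\mathbb EZ\|$ are at most $C_1\kappa\Psi_m(T)$. By the choice of $c_0$, this is at most $h$.

For independent, identically distributed, centered vectors $W,\widetilde W$, we have

$$\mathbb E\|W+\widetilde W\|^4=2\mathbb E\|W\|^4+2(\mathbb E\|W\|^2)^2+4\mathbb E\langle W,\widetilde W\rangle^2\le8\,\mathbb E\|W\|^4 .$$

Taking $W=Y-\mathbb EY$ yields

$$\|Z\|_{L^4}\le\|\mathbb EY\|+2^{-1/4}\|W\|_{L^4}\le h+2^{-1/4}\cdot45h\le40h .$$

This completes the proof of (5.5). ∎

For large diameters, we apply the preceding lemma in small balls and compose the results.

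**Lemma 5.4.** *Suppose that $\kappa\delta^2>c_0$. For every tree $T$ and integer $m\ge0$, there is a random tree $\widehat T$ of depth at most $m$ with $\mathbb E\lambda(\widehat T)=\lambda(T)$ and*

$$\mathbb Ed(x(T),x(\widehat T))\le\frac{C\kappa\delta^3}{\sqrt{m+1}} .$$

*Proof.* Put $h=\frac12\sqrt{c_0/\kappa}<\delta/2$ and $N=\lceil32\delta^2/h^2\rceil\le C\kappa\delta^2$. If $m<2N$, take a random leaf with law $\lambda(T)$. Its error is at most $\delta$, which is within the claimed bound. Otherwise, let $l\ge0$ be the largest integer with $2N4^l\le m$.

Consider successive steps of radius $h$, arranged in groups $i=0,\dots,l$ of $N$ steps each. If the tree is not a leaf at the end of a group, then all $N$ steps of that group had length $h$. Summing (5.3) with $q$ a data point bounds the conditional probability of this event by $2\delta^2/(Nh^2)\le1/16$.

We define the approximation recursively, leaving leaves unchanged. At a step in group $i$, decompose the current tree $V$ into $V^\circ$ and $V_1,\dots,V_n$ by Lemma 5.2. The points $x(V_a)$ have diameter at most $2h$. So Lemma 5.3 replaces $V^\circ$ by a random tree of depth at most $4^{l-i}$. For its leaves, substitute the recursively defined trees $\widehat V_a$, sampled independently of it. After the last group, replace any remaining tree $V$ by a random leaf with law $\lambda(V)$.

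This preserves the expected probability vector. The total depth is at most $\frac43N4^l\le m$.

By joint convexity of $d$, moving the leaves of a tree moves its point by at most the $\lambda$-weighted sum of the displacements. Hence

$$\mathbb Ed(x(V),x(\widehat V))\le Ch2^{i-l}+\sum_a\lambda_a(V^\circ)\,\mathbb Ed(x(V_a),x(\widehat V_a)).$$

Leaves contribute no error. Unrolling the recursion gives

$$\mathbb Ed(x(T),x(\widehat T))\le\sum_{i=0}^l16^{-i}CNh2^{i-l}+16^{-l-1}\delta\le CNh2^{-l}.$$

Since $2^{-l}\le\sqrt{8N/m}$ and $N^{3/2}h\le C\kappa\delta^3$, the claim follows. ∎

**Theorem 5.5.** *Let $\mathcal M$ be a Hadamard manifold of any dimension with sectional curvature in $[-\kappa,0]$, and let $k\ge2$.*

1. *Every $k$-consistent bundle whose points have diameter at most $\delta$ and whose subgradients have norm at most $L$ satisfies*
$$\operatorname{def}\mathcal B\le\frac{C\kappa L\delta^3}{\sqrt{\log k}} .$$

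2. *If $S\subseteq\mathcal M$ has diameter at most $\delta$ and $q\in\operatorname{conv}S$, then some $S'\subseteq S$ with $|S'|\le k$ satisfies*
$$d(q,\operatorname{conv}S')\le\frac{C(1+\kappa\delta^2)\,\delta}{\sqrt{\log k}} .$$

*Proof.* Let $m=\lfloor\log_2(k-1)\rfloor$, so that $m+1\ge\log_2k$. Given a tree $T$, take $\widehat T$ from Lemma 5.3 or Lemma 5.4. It has at most $k-1$ leaves. Item 2 follows from the bounds on the expected distance, applied to a tree with $x(T)=q$.

For item 1, fix an index $i$. We have

$$\big\|\mathbb E\log_{p_i}x(\widehat T)-\log_{p_i}x(T)\big\|\le\frac{C\kappa\delta^3}{\sqrt{m+1}} .$$

If $\kappa\delta^2\le c_0$, this holds because item 3 of Lemma 5.1 bounds the left-hand side by $\|\mathbb EZ\|+C\kappa\delta^2\,\mathbb E\|Z\|$. Otherwise, it holds because $\log_{p_i}$ is $1$-Lipschitz.

By $k$-consistency, every realization of $\widehat T$ satisfies $\ell_i(x(\widehat T))\le\sum_j\lambda_j(\widehat T)f_j$. Taking expectations and applying (3.3) proves item 1. ∎

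## 6 Sharpness on Positive Definite Matrices

Let $\mathcal P(n)$ be the symmetric positive definite matrices with the metric $\langle U,V\rangle_Q=\operatorname{tr}(Q^{-1}UQ^{-1}V)$. This is a Hadamard manifold with sectional curvature in $[-\frac12,0]$.

The midpoint $P\#Q$ is the matrix geometric mean. It is the largest symmetric $M$ for which

$$\begin{pmatrix}P&M\\M&Q\end{pmatrix}\succeq0;$$

see [2] and [7, Chapter 4]. The mean is monotone in both arguments, and it commutes with inversion, congruences and direct sums. The block inequality also gives

$$x^\top(P\#Q)\,y\le\tfrac12\big(P[x]+Q[y]\big). \tag{6.1}$$

For an invertible symmetric matrix $K$, define

$$F_K(Q)=\log\min\{t>0:-tQ\preceq K\preceq tQ\}.$$

This function is convex. Indeed, the constraint is equivalent to $KQ^{-1}K\preceq t^2Q$. If $KP^{-1}K\preceq a^2P$ and $KQ^{-1}K\preceq b^2Q$ with $a,b>0$, then

$$K(P\#Q)^{-1}K=(KP^{-1}K)\#(KQ^{-1}K)\preceq ab\,(P\#Q).$$

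So $F_K$ is midpoint convex, and it is continuous.

### 6.1 The Configuration

Fix $k\ge2$ and $0<\delta\le1$, and set

$$m=\lceil10^4(1+\log_2k)\rceil,\qquad r=\frac\delta8,\qquad\epsilon=\frac r{\sqrt m}\le10^{-3},\qquad\sigma=\frac{\epsilon r^2}{10}.$$

Let $n=2^{m+1}-1$. Index the standard basis $(e_v)$ of $\mathbb R^n$ by the nodes of the complete binary tree of height $m$, with root $o$. For $v\ne o$, let $\bar v$ be the sibling of $v$. For each leaf $j$, define

$$w_j=\frac1{\sqrt m}\sum_ve_v,\qquad\Pi_j=\sum_ve_{\bar v}e_{\bar v}^\top,$$

where both sums run over the $m$ nodes $v\ne o$ on the path from $o$ to $j$. Thus $w_j$ is a unit vector, and $\Pi_j$ is an orthogonal projection of rank $m$ that annihilates $e_o$ and $w_j$.

Let $G=2e_oe_o^\top-I$ be the Lorentz form. For $\xi$ on the hyperboloid $\{G[\xi]=1,\ e_o^\top\xi>0\}$, put

$$H_\xi=2G\xi\xi^\top G-G.$$

If $\xi=\cosh(t)e_o+\sinh(t)w$ for a unit vector $w\perp e_o$, then

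$$H_\xi=\exp\big(-2t(e_ow^\top+we_o^\top)\big).$$

By this formula and Lorentz equivariance, $\xi\mapsto H_\xi$ carries hyperbolic midpoints to geometric means.

Our points are

$$Q_j^\pm=H_{\xi_j^\pm}-\epsilon\Pi_j,\qquad\xi_j^\pm=\cosh(r)e_o\pm\sinh(r)w_j .$$

They all have the same distance

$$r_0=\sqrt{8r^2+m\log^2(1-\epsilon)}\in[2r,4r]$$

from $I$. In particular, their diameter is at most $\delta$.

### 6.2 The Hull of All Points

For a leaf $j$, set $Q_j=Q_j^+$. For a node $v$ with children $a,b$, set $Q_v=Q_a\#Q_b$. Since $GQ_j^+G=Q_j^-$, the matrix

$$Q_*=Q_o\#(GQ_oG)$$

is the point of a geodesic tree over the $Q_j^\pm$. We show that the perturbations $\epsilon\Pi_j$ contribute to it at every level.

**Lemma 6.1.** *We have $Q_*[e_o]\le1-2\sigma$.*

*Proof.* Let $\xi_v$ be the corresponding iterated hyperbolic midpoint of the $\xi_j^+$. Let $w_v$ be the mean of the $w_j$ over the leaves below $v$. By symmetry,

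$$\xi_v=\frac{\cosh(r)e_o+\sinh(r)w_v}{\sqrt{\cosh^2r-\sinh^2r\,\|w_v\|^2}} .$$

The denominator lies in $[1,\cosh r]$ and depends only on the level of $v$.

Monotonicity gives $Q_v\preceq H_{\xi_v}$, so

$$\beta_v:=1-Q_v[\xi_v]\ge0 .$$

If $v\ne o$, every leaf $j$ below $v$ satisfies $Q_j\preceq H_{\xi_j}-\epsilon e_{\bar v}e_{\bar v}^\top$. These upper bounds split off the common block $1-\epsilon$ in the direction $e_{\bar v}$. Therefore

$$Q_v\preceq H_{\xi_v}-\epsilon e_{\bar v}e_{\bar v}^\top. \tag{6.2}$$

Let $v$ have children $a,b$. In this proof, $c$ and $s$ denote the hyperbolic cosine and sine of half the hyperbolic distance between $\xi_a$ and $\xi_b$. Then $\xi_a=c\xi_v+s\nu$ and $\xi_b=c\xi_v-s\nu$, where $G[\nu]=-1$ and $\nu^\top G\xi_v=0$. The vectors $\xi_a,\xi_b$ have equal $e_o$-components, and

$$\|w_a-w_b\|^2\le\frac2m\sum_{i\ge0}2^{-i}=\frac4m .$$

Hence

$$s^2=\tfrac14\|\xi_a-\xi_b\|^2\le\frac{\sinh^2r}{m}\le\frac1{60m}. \tag{6.3}$$

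Put $\nu_a=s\xi_v+c\nu$ and $\nu_b=-s\xi_v+c\nu$. Expanding and then using (6.1), we find

$$\begin{aligned}(c^2+s^2)\,Q_v[\xi_v]&=c^2\,\xi_a^\top Q_v\xi_b+s^2\,\nu_a^\top Q_v\nu_b\\&\le\tfrac{c^2}2\big(Q_a[\xi_a]+Q_b[\xi_b]\big)+\tfrac{s^2}2\big(Q_a[\nu_a]+Q_b[\nu_b]\big).\end{aligned} \tag{6.4}$$

We have $H_{\xi_a}[\nu_a]=1$ and $\xi_b=(c^2+s^2)\xi_a-2cs\,\nu_a$. Moreover, $e_b^\top\xi_a=0$ and $e_b^\top\xi_b\ge\tanh(r)/\sqrt m$. Thus (6.2) yields

$$Q_a[\nu_a]\le1-\epsilon(e_b^\top\nu_a)^2\le1-\frac{\epsilon\tanh^2r}{4mc^2s^2}.$$

The same bound holds for $Q_b[\nu_b]$. Substituting into (6.4), and using (6.3) and $r\le1/8$, gives

$$\beta_v\ge\frac{c^2}{c^2+s^2}\,\frac{\beta_a+\beta_b}2+\frac{\epsilon\tanh^2r}{4mc^2(c^2+s^2)}\ge\Big(1-\frac1{60m}\Big)\frac{\beta_a+\beta_b}2+\frac{0.23\,\epsilon r^2}{m}.$$

For the last join, the midpoint of $\xi_o$ and $G\xi_o$ is $e_o$. Estimate (6.3) still holds, because $\|w_o\|^2\le1/m$. Applying (6.4) with $Q_o\preceq H_{\xi_o}$ gives $1-Q_*[e_o]\ge(1-\frac1{60m})\beta_o$. Altogether,

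$$1-Q_*[e_o]\ge\Big(1-\frac1{60m}\Big)^m0.23\,\epsilon r^2\ge\frac{\epsilon r^2}5=2\sigma. \qquad∎$$

### 6.3 Hulls of Few Points

For a small set of leaves, a single quadratic form dominates the projections $\Pi_j$ while being small on the vectors $w_j$. Its construction uses the heavy-path decomposition of Sleator and Tarjan [21].

**Lemma 6.2.** *For every nonempty set $S$ of at most $k$ leaves, there is a symmetric matrix $\Sigma$ with $\Sigma e_o=0$ such that*

$$\Pi_j\preceq\Sigma\preceq250I\quad\text{and}\quad\Sigma[w_j]\le0.03\qquad\text{for all } j\in S.$$

*Proof.* In each pair of siblings, call one node *heavy* and the other *light*, so that the heavy one has at least as many elements of $S$ below it. The heavy nodes split into maximal downward paths $v_1,\dots,v_l$. With $\eta=1/50$, and with the convention $x_{v_{l+1}}=0$ on each path, define

$$\Sigma[x]=\sum_{v\text{ light}}x_v^2+\sum_{\text{heavy paths}}\ \sum_{i=1}^l\Big(\eta x_{v_i}^2+\eta^{-1}(x_{v_i}-x_{v_{i+1}})^2\Big).$$

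Then $\Sigma\preceq(\eta+4/\eta)I\preceq250I$.

For real $a,b$, we have

$$a^2-b^2\le2a(a-b)\le\eta a^2+\eta^{-1}(a-b)^2 .$$

By telescoping, the contribution of a heavy path is at least $\max_ix_{v_i}^2$. None of the nodes occurring in $\Pi_j$ is an ancestor of another, so each heavy path contains at most one of them. Hence $\Pi_j\preceq\Sigma$.

Entering a light node at least halves the number of elements of $S$ below the current node. So the path to $j\in S$ contains at most $\log_2k$ light nodes. It meets at most $1+\log_2k$ heavy paths, each in an initial segment. Therefore

$$\Sigma[w_j]\le\eta+\frac{2(1+\log_2k)}{\eta m}\le0.03. \qquad∎$$

**Lemma 6.3.** *With $\Sigma$ as in Lemma 6.2, the matrix $K=G+\epsilon\Sigma$ is invertible and satisfies*

$$F_K(I)=0,\qquad F_K(Q)\ge-\log Q[e_o]\ \text{ for all } Q,\qquad F_K(Q_j^\pm)\le\sigma\ \text{ for } j\in S.$$

*Proof.* We have $Ke_o=e_o$, and the other eigenvalues of $K$ lie in $[-1,-3/4]$. This gives invertibility and the first two claims.

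Fix $j\in S$ and a sign, and write $Q=Q_j^\pm$ and $\xi=\xi_j^\pm$. First,

$$Q+K=2G\xi\xi^\top G+\epsilon(\Sigma-\Pi_j)\succeq0 .$$

For the other inequality, decompose $x=\alpha\xi+y$ with $y^\top G\xi=0$. Put

$$\gamma=-G[y]=H_\xi[y]\ge e^{-2r}\|y\|^2\ge\tfrac12\|y\|^2 .$$

Since $\Pi_j\xi=0$ and $\epsilon\le10^{-3}$, we obtain

$$Q[x]=\alpha^2+\gamma-\epsilon\Pi_j[y]\ge\alpha^2$$

and

$$K[x]\le\alpha^2-\gamma+2\epsilon\alpha^2\Sigma[\xi]+500\epsilon\|y\|^2\le\big(1+2\epsilon\Sigma[\xi]\big)\alpha^2 .$$

Thus $F_K(Q)\le2\epsilon\Sigma[\xi]\le0.06\,\epsilon\sinh^2r\le\sigma$. ∎

We can now show that both parts of Theorem 5.5 have the optimal dependence on $k$.

**Theorem 6.4.** *For every $k\ge2$ and $0<\delta\le1$, there is $n\le k^C$ such that the following hold in $\mathcal P(n)$.*

1. *There is a $k$-consistent bundle of diameter at most $\delta$, with subgradients of norm at most $1$, such that*
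$$\operatorname{def}\mathcal B\ge\frac{c\,\delta^3}{\sqrt{\log k}} .$$

2. *There are a finite set of diameter at most $\delta$ and a point of its hull whose distance from the hull of any $k$ points of the set is at least $c\,\delta^3/\sqrt{\log k}$.*

*Proof.* We have $n=2^{m+1}-1\le k^C$ and

$$\sigma=\frac{r^3}{10\sqrt m}\ge\frac{c\,\delta^3}{\sqrt{\log k}} .$$

*Item 1.* Let $g=\sigma\,d(I,\cdot)/r_0$. The bundle consists of

$$(I,\ 0,\ -e_oe_o^\top)\qquad\text{and}\qquad\big(Q_j^\pm,\ \sigma,\ \operatorname{grad}g(Q_j^\pm)\big)\quad\text{for all leaves } j\text{ and both signs}.$$

All its subgradients have norm at most $1$.

Let $S$ be a nonempty set of at most $k$ leaves, and take $K$ from Lemma 6.3. The convex function $F_K$ dominates the smooth function $Q\mapsto-\log Q[e_o]$, with equality at $I$. Hence $-e_oe_o^\top\in\partial F_K(I)$. It follows that $\max\{F_K,g\}$ interpolates the element at $I$ and all elements with $j\in S$. So the bundle is $k$-consistent.

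Let $\ell_0$ be the cut at $I$. Concavity of the scalar logarithm and Lemma 6.1 give

$$\ell_0(Q_*)=-(\log Q_*)[e_o]\ge-\log\big(Q_*[e_o]\big)\ge2\sigma .$$

All leaves of the tree defining $Q_*$ carry the value $\sigma$. By (3.3), the defect is at least $\sigma$.

*Item 2.* Take the set of all $Q_j^\pm$ and the point $Q_*$. By Lemma 6.3 and the convexity of $F_K$, every $Q$ in the hull of $k$ of these points satisfies $-\log Q[e_o]\le\sigma$. On the other hand, $-\log Q_*[e_o]\ge2\sigma$. The function $Q\mapsto\log Q[e_o]$ is $1$-Lipschitz, because $P\preceq e^{d(P,Q)}Q$ for all $P,Q$. Hence $d(Q,Q_*)\ge\sigma$. ∎

Rescaling the metric and the data shows that item 1 of Theorem 5.5 is sharp, up to an absolute constant, for all $k,\kappa,L,\delta$ with $\kappa\delta^2\le1/2$. The second items of Theorems 5.5 and 6.4 combine as follows.

**Corollary 6.5.** *Let $k(\varepsilon)$ be the least $k$ with the following property. For every $n$ and every $S\subseteq\mathcal P(n)$ of diameter at most $1$, each point of $\operatorname{conv}S$ is within distance $\varepsilon$ of the hull of at most $k$ points of $S$. Then $\log k(\varepsilon)=\Theta(\varepsilon^{-2})$ as $\varepsilon\to0$.*

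## 7 Conclusion

We showed that geodesically convex interpolation can be characterized by conditions of bounded size only in flat space. In dimension at least three, Carathéodory's theorem holds only in constant curvature. Consequently, on a curved manifold, no fixed-size system of inequalities describes exactly which bundles can occur, and no fixed cap on the bundle size always preserves the exact lower model. This is compatible with the convergence of methods with bounded memory such as [13], which use only part of the information in the bundle.

We also determined the dimension-free error of $k$-point conditions up to an absolute constant when $\kappa\delta^2\le1/2$. Our lower bound uses matrices whose size grows polynomially in $k$. The optimal rate in $k$ on a fixed manifold, or uniformly over hyperbolic spaces, remains open. So does the optimal dependence on $\delta$ when $\kappa\delta^2$ is large.

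## Appendix A Comparison Estimates

We prove Lemma 5.1.

*Item 1.* Let $\gamma(t)=x\#_ty$, and let $\mathcal H_t$ be the Hessian of $\frac12d^2(\cdot,q)$ at $\gamma(t)$. The covariant derivative of $\log_{\gamma(t)}q$ along $\gamma$ is $-\mathcal H_t\dot\gamma$. Hence

$$\log_xq-\mathrm P_{x\leftarrow y}\log_yq-\log_xy=\int_0^1\mathrm P_{x\leftarrow\gamma(t)}(\mathcal H_t-\mathrm{id})\dot\gamma(t)\,dt .$$

Since $d(\gamma(t),q)\le\rho$, the claim follows from (5.1).

*Item 2.* The lower bound in (5.1) and the inequality $d(x,y)\ge\|\log_qx-\log_qy\|$ give

$$d^2(q,x\#y)\le\tfrac12d^2(q,x)+\tfrac12d^2(q,y)-\tfrac14d^2(x,y)\le\|w\|^2 .$$

For the second assertion, apply item 1 to the triples $(q,x\#y,x)$ and $(q,x\#y,y)$, and average. All distances involved are at most $\rho$, and the transported terms cancel.

*Item 3.* We use the standard holonomy estimate [10, Section 6.2]. The parallel transports along two homotopic curves with common endpoints differ in norm by at most $\sup\|R\|$ times the area of the homotopy. By polarization, $\|R(u,v)w\|\le C\kappa\|u\|\|v\|\|w\|$, with $C$ independent of the dimension.

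By joint convexity of $d$, the surface $(t,t')\mapsto q\#_t(x\#_{t'}y)$ has area at most $\rho\,d(x,y)$. Therefore

$$\|\mathrm P_{q\leftarrow x}\mathrm P_{x\leftarrow y}-\mathrm P_{q\leftarrow y}\|\le C\kappa\rho\,d(x,y).$$

Now apply $\mathrm P_{q\leftarrow x}$ to the vector in item 1. Using $\mathrm P_{q\leftarrow x}\log_xq=-\log_qx$, $\mathrm P_{q\leftarrow y}\log_yq=-\log_qy$ and $\|\log_yq\|\le\rho$ gives the claim. ∎

For Hessian comparison, normal coordinates and Schur's lemma, see [8].
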